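# Aggregating Abductive Explanations without Prescribing the Total

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Holler-Packel, Deegan-Packel and Responsibility indices turn the abductive explanations of a prediction into feature importance scores. Biradar, Izza, Lobo, Viswanathan and Zick characterized each of them axiomatically. We strengthen all three characterizations. For the first two, we remove the Null Feature axiom and the prescribed value of the total score. It is enough that the total be *some* function of the combined size, or of the number, of the explanations. The index is then determined up to an affine change of scale. Under Null Feature, this remains true approximately: for explanations of size at most $k$ among $n\ge64k$ features, a relative variation $\varepsilon\le 1/(10k)$ in the total moves each score by a relative amount $O(k2^k\varepsilon)$, however large $n$ is. This is optimal up to a polynomial factor in $k$. Finally, the Responsibility index is characterized by the same monotonicity axiom as the other two, with Symmetry needed on just one input.

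## 1 Introduction

An abductive explanation of a prediction is a minimal set of features whose values guarantee that prediction [Shih et al., 2018; Ignatiev et al., 2019]. A prediction can have many such explanations, so it is useful to summarize them by one score per feature. Biradar et al. [2024] proposed three ways of doing so and justified each by a uniqueness theorem.

Each of these theorems has a hypothesis that is close to its conclusion. For the Holler-Packel index, the scores must add up to the sum of the Holler-Packel scores. For the Deegan-Packel index, they must add up to exactly the number of explanations. For the Responsibility index, a feature's score must be determined by the size of its smallest explanation.

**Example 1.1.** A payment is flagged as fraudulent, with explanations {Amount, Country}, {Amount, Hour} and {Device}. The Deegan-Packel index gives $1$ to Amount and Device and $1/2$ to Country and Hour, for a total of $3$. An auditor may agree that the total should reflect the number of explanations, but prefer diminishing returns, such as a total of $\sqrt3$. Another may have no formula in mind, and ask only that predictions with equally many explanations receive roughly equal totals. The known uniqueness theorems apply to neither auditor.

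We show that the first auditor's request is inconsistent with the other axioms, and that the second auditor has approximately chosen the Deegan-Packel index.

### 1.1 Our Contributions

**Exact characterizations:** We derive the Holler-Packel and Deegan-Packel indices without a formula for the total and without Null Feature (Theorem 3.1). We also find all aggregators whose total depends only on the list of explanation sizes (Theorem 3.2). For the Responsibility index, we weaken the monotonicity and efficiency axioms and almost entirely remove Symmetry (Theorem 3.4).

**Approximate characterizations:** We bound the distance to the index when the total is only approximately invariant (Theorem 3.3). The bound is exponential in the explanation size and independent of the number of features. We prove that its exponent is optimal (Theorem 3.6).

### 1.2 Related Work

The closest work is that of Biradar et al. [2024], whose Theorems 3.1–3.3 and Proposition 3.4 follow from our results. The indices go back to Deegan and Packel [1978], Holler and Packel [1983] and Chockler and Halpern [2004]. Yu et al. [2023] independently used the first two for feature attribution. Létoffé et al. [2024] and Naudot et al. [2026] compare power indices by the properties they satisfy as explanations.

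Characterizations by monotonicity follow Young [1985]. For the normalized Deegan-Packel and Holler-Packel indices, they were given by Lorenzo-Freire et al. [2007] and Alonso-Meijide et al. [2008]. These results prescribe the total and assume a null player axiom. Basu and Mukherjee [2021] study an extended notion of efficiency for the Shapley value. Our approximate results are stability statements in the sense of Hyers [1941].

Several of our tools are standard. We expand scores in dividends [Harsanyi, 1963], indexed here by families of explanations. Kirsch and Langner [2008] use inclusion–exclusion over such families for other indices. We also use the shifting technique of extremal set theory, and integral weights in the style of Owen [1972].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of features, with $n\ge2$. We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$. Given a non-constant classifier $f$ and a point $\vec x$, an *abductive explanation* is an inclusion-minimal $S\subseteq N$ such that $\vec y_S=\vec x_S$ implies $f(\vec y)=f(\vec x)$.

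The explanations of a prediction form a nonempty antichain of nonempty subsets of $N$. We call such an antichain a *family*. Every family $\mathcal M$ occurs: take $f(\vec y)=\bigvee_{S\in\mathcal M}\bigwedge_{j\in S}y_j$ at the all-ones point. As in Biradar et al. [2024], the axioms range over all families. We write
$$\mathcal M_i=\{S\in\mathcal M:i\in S\},\qquad \mathcal M_T=\{S\in\mathcal M:T\subseteq S\},\qquad K(\mathcal M)=\bigcap_{S\in\mathcal M}S .$$
The set $K(\mathcal M)$ is the *core*. Feature $i$ is *null* if $\mathcal M_i=\emptyset$. The *profile* $\operatorname{pr}(\mathcal M)$ is the multiset of the sizes of the members of $\mathcal M$.

### 2.1 A Cooperative Game Theory Perspective

A family is the set of minimal winning coalitions of a simple game, so our results also apply to unnormalized power indices. The Holler-Packel, Deegan-Packel and Responsibility indices are, respectively,
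$$\eta_i(\mathcal M)=|\mathcal M_i|,\qquad \phi_i(\mathcal M)=\sum_{S\in\mathcal M_i}\frac1{|S|},\qquad \rho_i(\mathcal M)=\max_{S\in\mathcal M_i}\frac1{|S|},$$
with $\rho_i=0$ for null features.

We treat the first two together. Throughout, $\psi$ is either $\eta$ or $\phi$. Thus $\psi_i(\mathcal M)=\sum_{S\in\mathcal M_i}w(|S|)$, with $w(s)=1$ or $w(s)=1/s$. Its total is
$$t(\mathcal M)=\sum_{S\in\mathcal M}|S|\,w(|S|).$$
This is the combined size of the explanations when $\psi=\eta$, and their number when $\psi=\phi$.

## 3 A Framework with Unspecified Totals

An *aggregator* $\beta$ maps each family to a vector in $\mathbb R^n$. Its *total* is $C(\mathcal M)=\sum_i\beta_i(\mathcal M)$. The first four properties below are from Biradar et al. [2024].

**Minimal Monotonicity:** $\mathcal M_i\subseteq\mathcal M'_i$ implies $\beta_i(\mathcal M)\le\beta_i(\mathcal M')$.

**Symmetry:** $\beta_{\pi(i)}(\pi\mathcal M)=\beta_i(\mathcal M)$ for every permutation $\pi$ of $N$.

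**Null Feature:** Null features receive $0$.

**$t$-Efficiency:** $C(\mathcal M)=t(\mathcal M)$.

Their Theorems 3.1 and 3.2 state that these four properties force $\beta=\psi$. We use the following weaker properties.

**Locality:** $\mathcal M_i=\mathcal M_i'$ implies $\beta_i(\mathcal M)=\beta_i(\mathcal M')$.

**$t$-Invariance:** $t(\mathcal M)=t(\mathcal M')$ implies $C(\mathcal M)=C(\mathcal M')$.

**$(t,\varepsilon)$-Invariance:** $t(\mathcal M)=t(\mathcal M')$ implies $C(\mathcal M)\le(1+\varepsilon)C(\mathcal M')$.

Locality is the equality clause of Minimal Monotonicity. The invariance properties name no value for the total. Table 1 summarizes the exact results. Proofs are in Appendix A.

| Index | Biradar et al. [2024] | This paper |
|---|---|---|
| Holler-Packel, Deegan-Packel | Minimal Monotonicity, Symmetry, Null Feature, $t$-Efficiency | Locality, Symmetry, $t$-Invariance (up to affine rescaling) |
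| Responsibility | Minimum Size Monotonicity, Symmetry, Null Feature, Unit Efficiency, Contraction | Minimal Monotonicity, Null Feature, Minimum Efficiency (on all families but $\{N\}$) |

*Table 1: Hypotheses of the characterizations.*

### 3.1 The Holler-Packel and Deegan-Packel Indices

**Theorem 3.1.** *Let $\psi=\phi$ and $n\ge2$, or let $\psi=\eta$ and $n\ge4$. An aggregator satisfies Locality, Symmetry and $t$-Invariance if and only if there are constants $a,b$ such that $\beta_i(\mathcal M)=a\psi_i(\mathcal M)+b$ for all $i$ and $\mathcal M$.*

Minimal Monotonicity amounts to $a\ge0$, and Null Feature to $b=0$. The condition $n\ge4$ is needed: for $n=3$, the aggregator $\eta_i+\mathbf 1[\eta_i=2]$ satisfies all three properties.

The theorem shows that Null Feature is redundant in both original characterizations, for every $n\ge2$. Indeed, suppose that $\beta$ satisfies Locality, Symmetry and $t$-Efficiency. Then $\beta-\psi$ has total zero, so the Deegan-Packel case gives $\beta-\psi=a\phi+b$. Its total $a|\mathcal M|+nb$ vanishes for $|\mathcal M|=1$ and $|\mathcal M|=2$, so $a=b=0$.

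We can also let the total depend on the whole profile. Call a family $\mathcal A$ *crowded* if $\sum_{S\in\mathcal A}(n-|S|)<n$. The complements of its members cannot cover $N$, so its core is nonempty.

**Theorem 3.2.** *An aggregator satisfies Locality and Symmetry, and has a total that depends only on the profile, if and only if there are a constant $b$ and a real function $c$ on profiles such that*
$$\beta_i(\mathcal M)=b+\sum_{\substack{\mathcal A\subseteq\mathcal M_i\\ \mathcal A\text{ crowded}}}\frac{c(\operatorname{pr}(\mathcal A))}{|K(\mathcal A)|}.$$

If all explanations have size at most $n/2$, the only crowded subfamilies are single explanations. The score is then $b$ plus a sum of weights, one per explanation, each depending only on size. For $n\ge3$ the threshold $n/2$ is sharp, because two sets of size $\lfloor n/2\rfloor+1$ form a crowded family.

### 3.2 Approximate Totals

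The next theorem needs no exact equation between totals.

**Theorem 3.3.** *Let $\beta$ satisfy Minimal Monotonicity, Symmetry and Null Feature, and let $\varepsilon\ge0$. Suppose that every member of $\mathcal M_i$ has size at most $k$.*

*(a) If $|C-t|\le\varepsilon t$ on all families, then*
$$|\beta_i(\mathcal M)-\psi_i(\mathcal M)|\le(2^k-1)\,\varepsilon\,\psi_i(\mathcal M).$$

*(b) If $\beta$ satisfies $(t,\varepsilon)$-Invariance and $n\ge64k$, then with $a=\beta_1(\{\{1\}\})$,*
$$|\beta_i(\mathcal M)-a\psi_i(\mathcal M)|\le(2^k-1)\big((1+\varepsilon)^{10k}-1\big)\,a\psi_i(\mathcal M).$$
*For $\varepsilon\le1/(10k)$, the right side is at most $18k2^k\varepsilon\,a\psi_i(\mathcal M)$.*

The bounds do not grow with the number of features or the number of explanations. Part (a) with $\varepsilon=0$ and $k=n$ gives the original uniqueness statements.

### 3.3 The Responsibility Index

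Biradar et al. [2024] characterize $\rho$ using Minimum Size Monotonicity, which says that $\beta_i$ is a nonincreasing function of $\min_{S\in\mathcal M_i}|S|$. This is strictly stronger than Minimal Monotonicity.

They also assume Unit Efficiency and Contraction. Unit Efficiency gives score $1$ to a feature that forms an explanation by itself. Contraction requires, among other things, that merging a smallest explanation into one feature preserve its combined score. Together these imply the following property, which involves no change of the feature set.

**Minimum Efficiency:** If $T$ is a member of $\mathcal M$ of minimum size, then $\sum_{i\in T}\beta_i(\mathcal M)=1$.

**Theorem 3.4.** *An aggregator satisfies Minimal Monotonicity, Null Feature and Minimum Efficiency if and only if it equals $\rho$ on every family other than $\{N\}$, and its value on $\{N\}$ is a nonnegative vector with sum $1$.*

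Imposing Symmetry on the single family $\{N\}$ therefore gives $\beta=\rho$. One monotonicity axiom now serves for all three indices.

### 3.4 Impossibilities

Biradar et al. [2024] rule out a total that is always $1$. Theorem 3.1 immediately settles every total that depends on the number of explanations.

**Corollary 3.5.** *An aggregator satisfying Minimal Monotonicity, Symmetry and Null Feature with total $F(|\mathcal M|)$ exists if and only if, for some $a\ge0$, we have $F(m)=am$ for every attainable $m$.*

Our last result shows that no bound independent of $n$ can improve the exponential factor in Theorem 3.3.

**Theorem 3.6.** *Fix $k\ge5$, and let $\psi$ be $\eta$ or $\phi$. For every sufficiently large $n$ and then every sufficiently small $\varepsilon>0$, there is an aggregator $\beta$ with the following properties. It satisfies Minimal Monotonicity, Symmetry and Null Feature, and $|C-t|\le\varepsilon t$ on all families. On some family $\mathcal M^*$ of $k$-element explanations, some non-null feature $o$ has*
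$$\beta_o(\mathcal M^*)\ge\Big(1+\frac{2^k}{4k^2}\,\varepsilon\Big)\psi_o(\mathcal M^*).$$

For $\varepsilon\le1/3$ this aggregator satisfies $(t,3\varepsilon)$-Invariance, and the construction has $a=1$. Hence the best constant independent of $n$ is $2^kk^{\pm O(1)}$ in both parts of Theorem 3.3.

## 4 Conclusion and Future Work

The Holler-Packel and Deegan-Packel indices are determined by which statistic the total depends on. The form of that dependence need not be assumed, and for short explanations the dependence need only be approximate. The Responsibility index needs no monotonicity axiom of its own.

We have not determined the polynomial factor in the optimal stability constant, and Theorem 3.3(b) does not cover $k>n/64$. Our proofs also use all families, so they do not address axioms imposed only on a restricted class, such as linear classifiers.

## A Missing Proofs from Section 3

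Under Locality and Symmetry, all null features in all families receive the same score $b$. Subtracting $b$ gives an aggregator that satisfies Null Feature.

We extend any aggregator satisfying Null Feature to the empty antichain by setting $\beta(\emptyset)=0$. This preserves Locality. For a function $G$ on antichains, define
$$\widehat G(\mathcal A)=\sum_{\mathcal B\subseteq\mathcal A}(-1)^{|\mathcal A\setminus\mathcal B|}G(\mathcal B),\qquad\text{so that}\qquad G(\mathcal M)=\sum_{\mathcal A\subseteq\mathcal M}\widehat G(\mathcal A).$$

**Lemma A.1.** *Let $\beta$ satisfy Locality, Symmetry and Null Feature. Then $\widehat C(\mathcal A)=0$ for every family $\mathcal A$ with empty core, and*
$$\beta_i(\mathcal M)=\sum_{\emptyset\ne\mathcal A\subseteq\mathcal M_i}\frac{\widehat C(\mathcal A)}{|K(\mathcal A)|}=\sum_{T\ni i}\frac{(-1)^{|T|-1}}{|T|}\,C(\mathcal M_T).\tag{1}$$

*Proof.* Suppose that some $S\in\mathcal A$ omits $i$. By Locality, the terms of $\widehat\beta_i(\mathcal A)$ indexed by $\mathcal B\not\ni S$ and by $\mathcal B\cup\{S\}$ cancel. So $\widehat\beta_i(\mathcal A)=0$ for $i\notin K(\mathcal A)$.

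If $i,j\in K(\mathcal A)$, the transposition of $i$ and $j$ fixes every $\mathcal B\subseteq\mathcal A$. So $\widehat\beta_i(\mathcal A)=\widehat\beta_j(\mathcal A)$. Since $\widehat C=\sum_i\widehat\beta_i$, this proves the first assertion and the first equality.

For $i\in K$ we have
$$\sum_{T:\,i\in T\subseteq K}\frac{(-1)^{|T|-1}}{|T|}=\int_0^1(1-\lambda)^{|K|-1}\,d\lambda=\frac1{|K|}.$$
Substitute this into the first sum in (1) and exchange the summations. Since $T\subseteq K(\mathcal A)$ and $\mathcal A\subseteq\mathcal M$ together mean $\mathcal A\subseteq\mathcal M_T$, the second equality follows. ∎

**Lemma A.2.** *Every family that is not crowded has the same profile as a family with empty core.*

*Proof.* Suppose that $\mathcal A$ is not crowded and $x\in K(\mathcal A)$. The complements of its members lie in $N-x$, and their sizes add up to at least $n$. So some feature $y$ is missing from two members $S$ and $S''$. Replace $S$ by $S'=S-x+y$.

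Every other member contains $x$, so none is contained in $S'$. If another member contained $S'$, it would contain $S'+x\supseteq S$, which is impossible. We therefore obtain a family with the same profile. Its core has lost $x$, and has gained nothing because $y\notin S''$. Repeat until the core is empty. ∎

**Lemma A.3.** *Under the conditions on $n$ in Theorem 3.1, every attained value $\tau\ge2$ of $t$ is attained by a family with empty core.*

*Proof.* If $t$ counts explanations, delete the core from every member. No member becomes empty, because the antichain has at least two members.

Now let $t$ be the combined size, with $n\ge4$. By Lemma A.2 we may assume that $\tau$ is attained by a crowded family. That family either has one member, or has at most $n-1$ members of size at most $n-1$. In both cases $\tau\le(n-1)^2$. The following families have empty core.

- For $\tau=2,3$, take $\tau$ singletons.
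- For $\tau=5$, take $\{1\},\{2,3\},\{2,4\}$.
- For even $\tau$ with $4\le\tau\le n(n-1)$, take $\tau/2$ pairs, two of them disjoint.
- For odd $\tau$ with $7\le\tau\le n(n-1)-3$, take $\{1,2,3\},\{1,4\},\{2,4\}$ and $(\tau-7)/2$ further pairs not contained in $\{1,2,3\}$.

These cover all cases, since $n(n-1)-3\ge(n-1)^2$. ∎

### Proof of Theorem 3.1

The aggregator $a\psi+b$ has total $at+nb$ and satisfies the three properties.

Conversely, let $\beta$ satisfy them. Subtract the null score $b$. Then subtract the multiple of $\psi$ that makes the total zero on $\{\{1\}\}$. The result satisfies the three properties and Null Feature. We show that its total $C$ vanishes, by induction on the value $\tau$ of $t$.

The case $\tau=1$ holds by $t$-Invariance. For an attained $\tau\ge2$, Lemma A.3 gives a family $\mathcal M$ with empty core and $t(\mathcal M)=\tau$. Its proper subfamilies have smaller values of $t$, and hence total zero. Therefore $C(\mathcal M)=\widehat C(\mathcal M)$, which is zero by Lemma A.1. By $t$-Invariance, $C$ vanishes on all families with value $\tau$.

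Thus $C\equiv0$, and (1) shows that the remaining aggregator is zero. ∎

### Proof of Theorem 3.2

The displayed formula satisfies Locality and Symmetry. Its total is $nb+\sum c(\operatorname{pr}(\mathcal A))$, summed over the crowded subfamilies $\mathcal A$ of $\mathcal M$. Whether a subfamily is crowded depends only on its profile, so this total depends only on $\operatorname{pr}(\mathcal M)$.

Conversely, subtract the null score $b$. Since $C$ depends only on the profile, so does $\widehat C$. Write $\widehat C(\mathcal A)=c(\operatorname{pr}(\mathcal A))$. By Lemmas A.1 and A.2, this is zero unless $\mathcal A$ is crowded. The first equality in (1) now gives the formula. ∎

### Proof of Theorem 3.3

Suppose that $a,\theta\ge0$ and that $|C-at|\le\theta at$ on all families whose members have size at most $k$. Apply (1) to $\beta-a\psi$. For $T\ni i$ we have $\mathcal M_T\subseteq\mathcal M_i$, so
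$$
\begin{aligned}
|\beta_i(\mathcal M)-a\psi_i(\mathcal M)|
&\le\theta a\sum_{T\ni i}\frac{t(\mathcal M_T)}{|T|}
=\theta a\sum_{S\in\mathcal M_i}|S|\,w(|S|)\sum_{j=1}^{|S|}\frac1j\binom{|S|-1}{j-1}\\
&=\theta a\sum_{S\in\mathcal M_i}w(|S|)\,(2^{|S|}-1)\le(2^k-1)\,\theta\,a\psi_i(\mathcal M).
\end{aligned}\tag{2}
$$
Taking $a=1$ and $\theta=\varepsilon$ proves (a).

For (b), we first show that the total is nearly proportional to $t$. Minimal Monotonicity and Null Feature give $a\ge0$. Put
$$y=\lfloor\log_2(n/k)\rfloor\ge6,\qquad \ell=k(y+4),\qquad L=\Big\lfloor\frac{2^y}{3(y+4)}\Big\rfloor .$$
We record three facts.

1. A family whose members have size at most $k$ has $t\le k(en/k)^k\le(2en/k)^k\le2^\ell$.
2. We have $L\ge2^{(y+4)/10}$, and hence $L^{10k}\ge2^\ell$. Equality holds for $y=6$. For $y\ge7$, the stronger inequality $2^y/(3(y+4))-1\ge2^{(y+4)/10}$ holds at $y=7$, and its left side grows by a factor greater than $2^{1/10}$ at each step.
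3. There are $L$ disjoint blocks of $3\ell$ features, and each integer $1\le\tau\le2^\ell$ is the value of $t$ on a family inside any one block. To see this, note that $\binom{2\ell}{\ell}\ge2^\ell$. For $\psi=\phi$, take $\tau$ distinct $\ell$-subsets of $2\ell$ features. For $\psi=\eta$, take $\lfloor\tau/\ell\rfloor$ such subsets and, if $\ell\nmid\tau$, one set of size $\tau\bmod\ell$ among the other $\ell$ features.

We claim that for each $r\ge1$, every family $\mathcal A$ with $\tau=t(\mathcal A)\le\min\{L^r,2^\ell\}$ satisfies
$$(1+\varepsilon)^{-r}a\tau\le C(\mathcal A)\le(1+\varepsilon)^ra\tau.\tag{3}$$

For $r=1$, compare $\mathcal A$ with a family of $\tau$ singletons. That family has total $a\tau$, by Locality, Symmetry and Null Feature.

For $r>1$, write $\tau$ as a sum of at most $L$ positive integers, each at most $\min\{L^{r-1},2^\ell\}$. By Fact 3, realize each summand by a family in its own block. The union of these families has value $\tau$. By Locality and Null Feature, its total is the sum of their totals. Apply the induction hypothesis to each of them, and then compare the union with $\mathcal A$ using $(t,\varepsilon)$-Invariance. This proves (3).

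By Facts 1 and 2, inequality (3) holds with $r=10k$ for every family whose members have size at most $k$. So (2) applies with $\theta=(1+\varepsilon)^{10k}-1$. If $10k\varepsilon\le1$, then $\theta\le(e-1)\cdot10k\varepsilon\le18k\varepsilon$. ∎

### Proof of Theorem 3.4

The index $\rho$ satisfies the three properties. The only antichain properly contained in $\{N\}$ is empty, and no antichain properly contains it. So, given the other values, the properties constrain $\beta(\{N\})$ exactly to be nonnegative with sum $1$.

For uniqueness, let $T$ be a member of $\mathcal M$ of minimum size. Minimal Monotonicity gives $\beta_i(\mathcal M)\ge\beta_i(\{T\})$ for $i\in T$. By Minimum Efficiency, both sides sum to $1$ over $T$. Hence
$$\beta_i(\mathcal M)=\beta_i(\{T\})\qquad(i\in T).\tag{4}$$

Apply (4) to a family consisting of two sets of the same size that both contain $i$. This shows that, for $i\in T$, the value $\beta_i(\{T\})$ is a number $p_{i,|T|}$ depending only on $i$ and $|T|$.

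Let $s<n$ and $i\ne j$, and choose an $(s-1)$-set $R$ avoiding $i$ and $j$. Minimum Efficiency on $\{R+i\}$ and on $\{R+j\}$ gives $p_{i,s}=p_{j,s}$. So all these numbers equal $1/s$.

Finally, let $\mathcal M\ne\{N\}$, let $i$ be non-null, and let $T$ be a smallest member of $\mathcal M_i$. Then $|T|<n$. By Locality and (4),
$$\beta_i(\mathcal M)=\beta_i(\mathcal M_i)=1/|T|=\rho_i(\mathcal M).$$
Null features receive $0$ by assumption. ∎

### Proof of Theorem 3.6

We perturb $\psi$ by a sum of terms indexed by $q$-element sets of features, where $q=k-3\ge2$. The terms belonging to one set will cancel to within $2^{-q}$, unless all its elements are "marked". The main step is to define marking so that fully marked sets are rare in *every* family. Asymptotic notation refers to $n\to\infty$ with $k$ fixed, uniformly over families.

**Labels and charts.** Put $z=\lceil\sqrt n\,\rceil$, $m=n-z-1$ and $g=\lceil\binom z2/2\rceil$. Graphs with $z$ vertices and $g$ edges fall into at least
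$$\frac{2^{\binom z2}}{\big(\binom z2+1\big)\,z!}\ge n^q$$
isomorphism classes, for large $n$. Choose pairwise non-isomorphic such graphs $G_W$, one for each $q$-subset $W$ of $[m]=\{1,\dots,m\}$.

Given a family $\mathcal M$, we make four definitions.

- A $(q+1)$-set $Q\subseteq N$ has *label* $W$ if the pairs $E\subseteq N\setminus Q$ with $Q\cup E\in\mathcal M$ form a graph isomorphic to $G_W$, ignoring isolated vertices. A set has at most one label.
- A *chart* at a $(q-1)$-set $F\subseteq N$ consists of a $(q-2)$-set $P\subseteq[m]$, called its *base*, and an injection $\sigma:[m]\setminus P\to N\setminus F$. We require that $F+\sigma(x)+\sigma(y)$ have label $P+x+y$ for all distinct $x,y\in[m]\setminus P$. The image of $\sigma$ misses exactly $z$ elements of $N\setminus F$.
- An element $v$ of a $q$-set $S$ is *marked in $S$* if it lies in the image of a chart at $S-v$.
- A $q$-set $S$ is *active* if $S+u$ has a label for at least $m-q+1$ features $u\notin S$. In particular, a set with a marked element is active.

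Let $A$ be the number of active sets.

**Lemma A.4.** *For large $n$, the following hold in every family.*

*(i) All charts at a given set $F$ have the same base.*

*(ii) Let $v,v'$ belong to a $q$-set $S$. Let $(P,\sigma)$ and $(P',\sigma')$ be charts at $S-v$ and $S-v'$, with $\sigma(x)=v$ and $\sigma'(x')=v'$. Then $P+x=P'+x'$.*

*(iii) For $(q-2)$-sets $F_0\subseteq N$ and $P\subseteq[m]$, at most $4z+2$ features $u\notin F_0$ are such that $F_0+u$ has a chart with base $P$.*

*(iv) The number of $q$-sets with all elements marked is $o(1)\cdot A$.*

*Proof.* (i) The images of two charts at $F$ share three features. Adding each pair of these to $F$ gives three labelled sets. The intersection of their labels is the base of either chart.

(ii) The two images share two features $u,u'\notin S$. The labels of $S+u$ and $S+u'$ intersect in $P+x$ according to the first chart, and in $P'+x'$ according to the second.

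(iii) Let $Y$ be the set of these features, and choose a chart $(P,\sigma_u)$ at $F_0+u$ for each $u\in Y$. Join two elements of $Y$ if either is missing from the image of the other's chart. This graph has average degree at most $2z$.

Suppose that $u_1,u_2,u_3$ form an independent set, and put $x_{ij}=\sigma_{u_i}^{-1}(u_j)$. Applying (ii) to $F_0+u_i+u_j$ gives $x_{ij}=x_{ji}$. The label of $F_0+u_1+u_2+u_3$ equals both $P+x_{12}+x_{13}$ and $P+x_{21}+x_{23}$. Hence $x_{13}=x_{23}$, that is, $x_{31}=x_{32}$. This is impossible, because $\sigma_{u_3}$ sends these elements to $u_1$ and $u_2$.

So there is no independent set of size three. By Turán's theorem, a graph on $p$ vertices with average degree $d$ has an independent set of size at least $p/(d+1)$. Therefore $|Y|\le2(2z+1)$.

(iv) Suppose that all elements of $S$ are marked. For each $v\in S$, choose a chart $(P_v,\sigma_v)$ at $S-v$ with $\sigma_v(x_v)=v$. By (ii), the $q$ sets $P_v+x_v$ are all the same $(q-1)$-set. So $x_u=x_v$ for some $u\ne v$, and then $P_u=P_v$.

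Thus $S=F+v$, where $F=S-v$ has a chart, $u\in F$, and $(F-u)+v$ has a chart with the same base. By (i) and (iii), each $F$ gives rise to at most $(q-1)(4z+2)$ such sets $S$.

Every $F$ with a chart lies in at least $m-q+2$ active sets, and each active set contains $q$ sets of size $q-1$. So at most $qA/(m-q+2)$ sets have a chart. The claim follows because $z=o(m)$. ∎

**The perturbation.** Let $j(S,i)$ be the number of elements of $S-i$ that are marked in $S$. Define
$$h_j=\int_{1/2}^1\lambda^j(\lambda-1)^{q-1-j}\,d\lambda\quad(0\le j\le q-1),\qquad\delta_i(\mathcal M)=\sum_{\substack{S\text{ active}\\ i\in S}}h_{j(S,i)}.$$

Whether $S$ is active depends only on $\mathcal M_S$. Whether $v$ is marked in $S$ depends only on $\mathcal M_{S-v}$. For $i\in S-v$, both are contained in $\mathcal M_i$, so $\delta$ satisfies Locality. Labels are defined by isomorphism type, so $\delta$ satisfies Symmetry. Every active set lies in an explanation of size $k$, so $\delta$ satisfies Null Feature and vanishes on $\{\{1\}\}$.

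**Its total is small.** An active set with $J$ marked elements contributes to $\sum_i\delta_i$ the amount
$$Jh_{J-1}+(q-J)h_J=\Big[\lambda^J(\lambda-1)^{q-J}\Big]_{1/2}^1,$$
where a term with coefficient zero is omitted. This has absolute value $2^{-q}$ if $J<q$, and less than $1$ if $J=q$. By Lemma A.4(iv),
$$\Big|\sum_i\delta_i(\mathcal M)\Big|\le(2^{-q}+o(1))\,A.$$

To bound $A$, count triples $(S,u,E)$ in which $S$ is active, $S+u$ is labelled, and $E$ is an edge of the graph defining that label. There are at least $A(m-q+1)g$ such triples.

Each triple gives an explanation $(S+u)\cup E$ of size $k$. Each such explanation arises from at most $\binom k2(k-2)=k\binom{k-1}2$ triples, and contributes $kw(k)$ to $t(\mathcal M)$. With $D=(m-q+1)\,g\,w(k)$, we obtain
$$\Big|\sum_i\delta_i(\mathcal M)\Big|\le(2^{-q}+o(1))\binom{k-1}2\frac{t(\mathcal M)}{D}.\tag{5}$$

**One score is large.** Write $N=[m]\cup Z\cup\{o\}$ with $|Z|=z$, and place every $G_W$ on the vertex set $Z$. Let
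$$\mathcal M^*=\big\{\{o\}\cup W\cup E:\ W\subseteq[m],\ |W|=q,\ E\text{ an edge of }G_W\big\}.$$
All members have size $k$, and $\psi_o(\mathcal M^*)=\binom mq\,g\,w(k)$.

The set $W+o$ has label $W$. So for every $(q-2)$-set $P\subseteq[m]$, the identity map is a chart at $P+o$. Hence, for every $(q-1)$-set $R\subseteq[m]$, the set $R+o$ is active and all elements of $R$ are marked in it. Each such set contributes $h_{q-1}=(1-2^{-q})/q$ to $\delta_o$.

All other $q$-sets containing $o$ meet $Z$. There are at most $zn^{q-2}=o(m^{q-1})$ of them, and $|h_j|\le1$. Using $\binom m{q-1}/q=\binom mq/(m-q+1)$, we get
$$\delta_o(\mathcal M^*)=(1-2^{-q}+o(1))\,\frac{\psi_o(\mathcal M^*)}{D}.\tag{6}$$

**Conclusion.** The ratio of the coefficients in (6) and (5) tends to
$$\frac{2^{k-3}-1}{\binom{k-1}2}>\frac{2^k}{4k^2}.$$
The inequality is equivalent to $2^k(3k-2)>8k^2$, which holds for $k\ge5$. So for large $n$ there is $\gamma>0$ such that $|\sum_i\delta_i|\le\gamma t$ on all families and
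$$\delta_o(\mathcal M^*)\ge\gamma\,\frac{2^k}{4k^2}\,\psi_o(\mathcal M^*).$$

Set $\beta=\psi+(\varepsilon/\gamma)\delta$. It satisfies Locality, Symmetry, Null Feature and both inequalities of the theorem. There are finitely many families, and $\psi_i$ increases strictly whenever $\mathcal M_i$ grows strictly. Hence $\beta$ also satisfies Minimal Monotonicity for all sufficiently small $\varepsilon$. ∎
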